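# On the Limits of Combining Synchronous and Asynchronous TeamLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kontinen and Sandström gave Kamp-type translations of synchronous and asynchronous TeamLTL with Boolean negation into three-variable first-order team logic. We show that there is no translation back, even for ordinary three-variable sentences with the equal-level predicate, and even if the two semantics are combined. Neither logic can say that the team is finite and, with teams taken to be sets, the two logics are incomparable. Over finitely many propositions, finiteness becomes definable once a single asynchronous eventually is applied to a synchronous formula. Our main result is that the combined logic, in which both untils are nested freely, still misses a three-variable first-order hyperproperty, already on finite teams generated by finite Kripke structures. This remains true after adding any finite set of synchronous future connectives defined by quantification over traces, subteams and time points.

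## 1 Introduction

Linear temporal logic (LTL) owes much of its status to Kamp's theorem: over single traces it expresses exactly the first-order properties [10, 8]. For hyperproperties, that is, properties of sets of traces [5], the corresponding yardstick is the logic $\mathrm{FO}[\le,E]$ of Finkbeiner and Zimmermann, whose equal-level predicate $E$ relates simultaneous positions of different traces. They showed that HyperLTL [4] captures a proper fragment of it [7].

Team semantics evaluates an LTL formula directly on a set of traces. Krebs et al. [14] defined a synchronous version, in which all traces advance together, and an asynchronous one, in which each trace advances by its own amount. With the Boolean negation $\sim$, the synchronous logic is as hard as third-order arithmetic [15]. Virtema et al. [21] embedded several of its fragments into $\mathrm{HyperQPTL}^+$. Kontinen and Sandström [11] translated both $\mathrm{TeamLTL}^s(\sim)$ and $\mathrm{TeamLTL}^a(\sim)$ into three-variable first-order team logic and asked how the two logics are related.

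Less is known about what these logics cannot express. The separations in [14, 21, 11] concern logics without the Boolean negation or without the next operator. Kontinen, Sandström and Virtema later introduced a different, lax asynchronous semantics and matched fragments of it with fragments of HyperLTL [13, 12]. Gutsfeld et al. [9] modelled further forms of asynchronicity by time evaluation functions.

In this article we prove lower bounds with unrestricted negation, using the semantics of [11]. In Section 3 we show that neither logic defines finiteness of the team and that the two are incomparable, which answers the question above. In Section 4 we show that their combination does define finiteness. Section 5 contains the main result: the combination does not contain three-variable $\mathrm{FO}[\le,E]$, and finitely many further synchronous future connectives, in the sense of Definition 2, cannot repair this.

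The main proof draws on several known ideas. Its nested counting words follow the until hierarchy of Etessami and Wilke [6], and a result about arbitrary finite sets of modalities was proved for branching time by Rabinovich and Maoz [19]. We neutralise addition by spreading letters far apart, as in [16, 1]. We also hide information from every observer who misses one trace, as in multi-party communication [3]. The new step is a pumping argument for the asynchronous until whose threshold does not depend on the number of traces.

## 2 Preliminaries

Let $\mathrm{AP}$ be a finite non-empty set of propositions. A *trace* is a sequence $t\in(2^{\mathrm{AP}})^\omega$, and $t[i,\infty)$ is its suffix from time $i$. A *team* is a set of traces. For $f\colon T\to\mathbb N$ we put $T[f,\infty)=\{t[f(t),\infty)\mid t\in T\}$, and we identify numbers with constant functions. We write $f'<f$ if $f'(t)<f(t)$ for all $t$.

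**Definition 1.** The logic $\mathrm{TeamLTL}^{sa}(\sim)$ has the following connectives.

$$
\begin{aligned}
T\models p &\iff p\in t(0)\text{ for all }t\in T\\
T\models\neg p &\iff p\notin t(0)\text{ for all }t\in T\\
T\models\varphi\wedge\psi &\iff T\models\varphi\text{ and }T\models\psi\\
T\models\varphi\vee\psi &\iff T=T_1\cup T_2\text{ for some }T_1\models\varphi,\ T_2\models\psi\\
T\models{\sim}\varphi &\iff T\not\models\varphi\\
T\models X\varphi &\iff T[1,\infty)\models\varphi\\
T\models\varphi\,U^s\psi &\iff \exists i\colon T[i,\infty)\models\psi\text{ and }\forall i'<i\colon T[i',\infty)\models\varphi\\
T\models\varphi\,U^a\psi &\iff \exists f\colon T[f,\infty)\models\psi\text{ and }\forall f'<f\colon T[f',\infty)\models\varphi
\end{aligned}
$$

Omitting $U^a$ gives $\mathrm{TeamLTL}^s(\sim)$, and omitting $U^s$ gives $\mathrm{TeamLTL}^a(\sim)$.

We abbreviate $\top=p\vee\neg p$, $F^s\varphi=\top U^s\varphi$, $F^a\varphi=\top U^a\varphi$ and $G^s\varphi={\sim}F^s{\sim}\varphi$, and write $\sqcup$ for the Boolean disjunction. The formula $\top\vee\varphi$ says that some subteam satisfies $\varphi$. A Boolean disjunction over the letters gives a formula $\mathrm{const}$ saying that all traces have the same first letter. Then $\mathrm{one}=G^s\mathrm{const}$ holds if and only if $|T|\le1$.

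Two traces *merge* if $t[i,\infty)=t'[i,\infty)$ for some $i$. They have a *common suffix* if $t[i,\infty)=t'[j,\infty)$ for some $i,j$. Both relations are equivalences. A team is *independent* if no two of its traces have a common suffix.

The structure $\mathcal M_T$ has domain $T\times\mathbb N$, the order $\le$ within each trace, the relation $E$ between points with the same time, and a unary predicate $P_a$ for each proposition $a$. By $\mathrm{FO}^3[\le,E]$ we mean ordinary first-order logic over $\mathcal M_T$ with three reusable variables.

We write $\equiv_r$ for agreement on first-order formulas of quantifier rank at most $r$. We use the following standard facts (see, e.g., [20]).

- Ordered sums of labelled linear orders preserve $\equiv_r$.
- Any two finite sums of at least $2^r$ copies of one labelled order are $\equiv_r$-equivalent.
- On finite words, $\equiv_r$ is a congruence with a finite aperiodic quotient, and letter-to-letter morphisms preserve it.

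## 3 Synchronous Versus Asynchronous Semantics

A non-empty team is finite if and only if there is a time by which any two of its traces have differed. This is an $\mathrm{FO}^3[\le,E]$-sentence:

$$
\exists x\forall y\forall z\Big(E(x,y)\wedge E(x,z)\wedge y\ne z\to\exists x\big(x\le y\wedge\exists y(y\le z\wedge E(x,y)\wedge\textstyle\bigvee_a\neg(P_a(x)\leftrightarrow P_a(y)))\big)\Big).
$$

In this section only one proposition $p$ is ever true, and its occurrences are called *ticks*. A team is *$k$-sparse* if every trace has infinitely many ticks and any two ticks, on the same trace or on different traces, are more than $k$ steps apart. Let $\delta(T)$ be the time of the first tick in $T$, with $\delta(\emptyset)=\infty$. We apply both notions to a trace by viewing it as a singleton. Two quantities *agree up to $k$* if they are equal or both at least $k$.

**Lemma 1.** For every $\varphi\in\mathrm{TeamLTL}^a(\sim)$ there is a $k$ with the following property. Let $T,T'$ be independent teams in which each single trace is $k$-sparse. Suppose that for each $d\le k$ their numbers of traces with $\min(\delta(t),k)=d$ agree up to $k$. Then $T\models\varphi$ if and only if $T'\models\varphi$.

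*Proof.* By independence, each team met in the evaluation on $T$ is described by a partial function $T\to\mathbb N$, which marks at most one position on each trace. Writing out Definition 1 gives a statement with some number $r$ of nested quantifiers over such functions. Its atomic parts say that every marked trace satisfies a first-order formula of rank at most one.

Consider the corresponding $r$-round game. Let $c$ bound the number of $\equiv_{r+1}$-types of traces marked in at most $r$ rounds. With $j$ rounds left, Duplicator ensures that, for each $\equiv_{j+1}$-type, the numbers of marked traces of that type in the two teams agree up to $c^j$.

A move of Spoiler divides the traces of one type into at most $c$ classes according to their new $\equiv_j$-types. Any trace of the old type can be given any of these new types. If the old numbers are equal, Duplicator copies the division. Otherwise some new class has at least $c^{j-1}$ members. She then gives a class of size $s$ exactly $\min(s,c^{j-1})$ traces and adds all remaining traces to that large class. At the end, the same $\equiv_1$-types occur in both teams.

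Take $k\ge\max(c^r,2^{r+1})$. Then $k$-sparse traces with the same $\min(\delta,k)$ are $\equiv_{r+1}$-equivalent, so the invariant holds initially. ∎

Call a formula *stratified* if no $U^s$ occurs in the scope of a $U^a$. All formulas of the two logics, and their Boolean combinations, are stratified. Write $T\simeq_kT'$ if both teams are $k$-sparse, their cardinalities agree up to $k$, and $\delta(T),\delta(T')$ agree up to $k$.

**Lemma 2.** For every stratified $\varphi$ there is a $k$ such that independent teams $T\simeq_kT'$ agree on $\varphi$. If $\varphi\in\mathrm{TeamLTL}^s(\sim)$, independence is not needed.

*Proof.* We use induction on $\varphi$. Subteams and synchronous shifts preserve sparseness and independence, and traces of a sparse team never merge. We may assume that the teams are non-empty.

For literals take $k=2$. A formula $\alpha U^a\beta$ belongs to $\mathrm{TeamLTL}^a(\sim)$. If Lemma 1 gives $k$ for it, then $k+1$ works here, since at most one trace has $\delta(t)<k$.

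In the other cases let $k$ work for the immediate subformulas. Then $k$ works for $\wedge$ and $\sim$, and $k+1$ works for $X$. For $U^s$, compare the sequences $\min(\delta(T[i,\infty)),k)$ and $\min(\delta(T'[i,\infty)),k)$ for $i\in\mathbb N$. They differ only in the lengths of their non-empty runs of the value $k$. Until is insensitive to these lengths, so $k$ works.

For $\vee$, let $T\simeq_{2k}T'$ and $T=A\cup B$. Let $t\in T$ and $t'\in T'$ carry the first ticks. A subteam omitting this trace has $\delta\ge k$. If $|T|=|T'|$, transfer the split by a bijection sending $t$ to $t'$. Otherwise both teams have at least $2k$ traces, and we may assume $|A|\ge k$. Choose $B'\subseteq T'$ of size $\min(|B|,k)$ that contains $t'$ exactly if $t\in B$. Let $A'$ be $T'\setminus B'$, with $t'$ added if $t\in A$. Then $A\simeq_kA'$ and $B\simeq_kB'$. ∎

**Theorem 1.** No stratified formula defines the class of finite teams.

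*Proof.* Take $k$ from Lemma 2. For each prime $\ell$, let $t_\ell$ tick at the times $(k+1)\ell^n$ with $n\ge1$. These traces form an infinite $k$-sparse team. It is independent, because successive gaps of $t_\ell$ have ratio $\ell$. It is $\simeq_k$-equivalent to each of its $k$-element subteams. ∎

**Corollary 1.** $\mathrm{TeamLTL}^s(\sim)$ and $\mathrm{TeamLTL}^a(\sim)$ are incomparable, already on teams of two traces.

*Proof.* Given $k$, let $t_{\rm even}$ and $t_{\rm odd}$ tick at the positive even and the positive odd multiples of $k+1$, respectively. The formula $F^sp$ holds in $\{t_{\rm even},t_2\}$ and fails in $\{t_{\rm even},t_3\}$. By Lemma 1 it has no asynchronous equivalent.

Conversely, consider the asynchronous formula ${\sim}F^a{\sim}\mathrm{const}$, which also says $|T|\le1$. Applying $F^a$ to it gives a formula that holds in a pair exactly if its traces have a common suffix. This formula holds in $\{t_{\rm even},t_{\rm odd}\}$ and fails in $\{t_2,t_3\}$. By Lemma 2 it has no synchronous equivalent. ∎

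The second half of this proof uses that $T[f,\infty)$ is a set, as defined in [11], rather than a multiset.

## 4 Defining Finiteness in the Combined Logic

We now show that the restriction to stratified formulas in Theorem 1 is necessary. Call a finite word $w$ *available* in $T$ if, for every finite set $Z$ of traces, infinitely many traces of $T$ have a suffix that begins with $w$ and merges with no member of $Z$. The next lemma adapts the argument of Morse and Hedlund [17].

**Lemma 3.** Let $T$ be infinite, with no infinite subteam of pairwise merging traces. For every $n\ge0$ there are a word $w$ of length $n$ and letters $\gamma\ne\gamma'$ such that $w\gamma$ and $w\gamma'$ are available.

*Proof.* Suppose that this fails for $n$.

Assume first that $T$ has an infinite independent subteam $T_0$. Any word occurring in infinitely many traces of $T_0$ is available. Hence all but finitely many traces of $T_0$ have only available factors of length $n+1$. Such a trace is determined by its first $n$ letters, so $T_0$ is finite, a contradiction.

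Otherwise there is an infinite $T_0\subseteq T$ in which any two traces have a common suffix. These traces are not ultimately periodic, since they would then fall into finitely many classes under merging. Consequently, suffixes starting at different positions of one of them never merge. Fix $t\in T_0$. A word occurring infinitely often in $t$ does so in every trace of $T_0$, and is therefore available. So from some point on, each letter of $t$ is determined by the preceding $n$ letters. This makes $t$ ultimately periodic, a contradiction. ∎

**Theorem 2.** For finite $\mathrm{AP}$ there are $\mu,\chi\in\mathrm{TeamLTL}^s(\sim)$ such that a team is infinite if and only if it satisfies $\top\vee(\mu\sqcup F^a\chi)$.

*Proof.* The $j$-fold splitjunction of $\mathrm{one}$ says $|T|\le j$. By splitting according to first letters, we can thus express that the team has a given *shape*, meaning the multiset of sizes of its classes of traces with equal first letter.

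Let $\mu$ say that every two-element subteam satisfies $F^s\mathrm{one}$ but the whole team does not. It has no finite model. It holds in every infinite team of pairwise merging traces, because there are only finitely many prefixes of each length.

We next construct $\chi$. For a team $A$ with at least two traces, let $\mathrm{sep}(A)$ be the first time at which its traces do not all agree. A *block* is a team of six traces that divide into two groups of three at that time. Fix a letter $\alpha$, and call a trace *red* if it begins with $\alpha$ and *blue* otherwise. Let $\chi_\alpha$ state the following.

1. No two traces merge, and there is a red pair.
2. For every red pair $A$ there is a blue block $B$ with $\mathrm{sep}(A)<\mathrm{sep}(B)$.
3. For every blue block $B$ there is a red pair $A$ with $\mathrm{sep}(B)<\mathrm{sep}(A)$.

Condition 1 is expressible using $F^s\mathrm{one}$. Given it, a block is a team that has shape $(6)$ until it has shape $(3,3)$. Before either $A$ or $B$ separates, $A\cup B$ has shape $(8)$ or $(2,6)$. At the first separation its shape is

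- $(1,7)$ or $(1,1,6)$ if only $A$ separates;
- $(3,5)$ or $(2,3,3)$ if only $B$ separates;
- $(4,4)$, $(1,3,4)$ or $(1,1,3,3)$ if both do.

So each comparison is a synchronous until evaluated on $A\cup B$.

To express condition 2, say the following: whenever the team is split into an entirely red part and a part with exactly two red traces, the latter has a suitable subteam $A\cup B$. This works because the latter part contains all blue traces. Condition 3 is expressed symmetrically. Let $\chi$ be the Boolean disjunction of all $\chi_\alpha$.

Conditions 1–3 yield an infinite increasing sequence of separation times, so $\chi$ has no finite model. Hence no finite team satisfies the formula of the theorem.

Now let $T$ be infinite. If it has an infinite subteam of pairwise merging traces, then $\mu$ applies. Otherwise use Lemma 3. Infinitely many of the words $w$ it supplies begin with the same letter $\beta$. By its case $n=0$, some letter $\alpha\ne\beta$ is available.

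List infinitely many copies of $\alpha$ and, for each of these $w$, three copies of $w\gamma$ and three of $w\gamma'$. Going through the list, choose each time a new trace of $T$ and a suffix of it that begins with the listed word and merges with no earlier choice. The resulting team has blue blocks with arbitrarily late separation. It has infinitely many red traces, and therefore also red pairs with arbitrarily late separation. So it satisfies $\chi_\alpha$. ∎

## 5 The Combined Logic Versus First-Order Definability

We prove the lower bound for the combined logic in a form that allows further connectives.

**Definition 2.** A *clause* is a sentence with quantifiers over traces $\pi\in T$, subteams $Y\subseteq T$ and times $i\in\mathbb N$, with the time constant $0$, and with the atoms

$$\pi=\pi',\qquad\pi\in Y,\qquad i\le i',\qquad a\in\pi(i),\qquad A_l(Y,i).$$

It defines a *synchronous connective* $C$: we have $T\models C(\varphi_1,\dots,\varphi_j)$ if the clause is true when $A_l(Y,i)$ is read as $Y[i,\infty)\models\varphi_l$. Its *time rank* is the nesting depth of its time quantifiers. The logic $\mathcal L_q$ has $U^a$ and all synchronous connectives of time rank at most $q$, nested freely.

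Literals, $\wedge$, $\vee$, $\sim$, and dependence and inclusion atoms have time rank $0$, while $X$ and $U^s$ have time rank $2$. Thus $\mathrm{TeamLTL}^{sa}(\sim)\subseteq\mathcal L_2$, and each extension by finitely many synchronous connectives lies in some $\mathcal L_q$.

Let $\mathrm{AP}=\{\mathsf{inc},\mathsf{res},\mathsf{void},\mathsf{id}\}$. An *event* is an occurrence of $\mathsf{inc}$ (an increment) or $\mathsf{res}$ (a reset). An event at time $n$ is *void* if, at some time $n'>n$, every trace has $\mathsf{void}$ and no trace has an event in $(n,n']$. Otherwise it is *valid*. Consider the property

> $\sigma_K$: at some time, every trace has had at least $K$ valid increments since its last valid reset (or since the start).

It is defined in $\mathrm{FO}^3[\le,E]$ as follows, where $\mathrm{cnt}_0$ is true and variables are permuted on substitution.

$$
\begin{aligned}
\mathrm{ev}(x)&=\exists y\,(E(x,y)\wedge(P_{\sf inc}(y)\vee P_{\sf res}(y)))\\
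\mathrm{all}(x)&=\forall y\,(E(x,y)\to P_{\sf void}(y))\\
\mathrm{val}(x)&=\neg\exists y\,(x<y\wedge\mathrm{all}(y)\wedge\neg\exists z\,(x<z\le y\wedge\mathrm{ev}(z)))\\
\mathrm{cnt}_{j+1}(x)&=\exists y\,\big(y<x\wedge P_{\sf inc}(y)\wedge\mathrm{val}(y)\wedge\mathrm{cnt}_j(y)\\
&\qquad\qquad\wedge\neg\exists z\,(y\le z<x\wedge P_{\sf res}(z)\wedge\mathrm{val}(z))\big)\\
\sigma_K&=\exists x\forall y\,(E(x,y)\to\mathrm{cnt}_K(y)).
\end{aligned}
$$

**Theorem 3.** Let $K=2^q+4$. No formula of $\mathcal L_q$ is equivalent to $\sigma_K$, even on finite teams generated by finite Kripke structures. In particular, $\mathrm{TeamLTL}^{sa}(\sim)$ cannot express $\sigma_8$.

An asynchronous move can use a trace as a pointer into the future, but that trace then loses its past. Since validity depends on all traces, the valid events behind the most advanced pointer can be hidden among void ones. The proof makes this precise.

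For the rest of the section, suppose that $\varphi\in\mathcal L_q$ is equivalent to $\sigma_K$ on the stated teams. The *depth* of a formula counts all nested connectives, so literals have depth one. Let $d$ be the depth of $\varphi$, and put $m=d+1$ and $N=K-1$.

### 5.1 Nonstandard Time

We index traces by $t\in[m]=\{1,\dots,m\}$. A *column* is a letter of $\Sigma=(2^{\{\mathsf{inc},\mathsf{res},\mathsf{void}\}})^m$. For a word $x$ over $\Sigma$, let $x^{-t}$ be obtained by emptying row $t$.

Given $w\in\Sigma^\ell$ and $0<n_1<\dots<n_\ell$, define a team $T(w,\bar n)$ as follows. Trace $t$ carries $w_i(t)$ at time $n_i$, carries $\mathsf{id}$ at the multiples of $t$, and carries nothing else. The periods of $\mathsf{id}$ make this team independent. Its traces are ultimately periodic and have the same first letter, so a finite Kripke structure generates it. Whether it satisfies $\sigma_K$ depends only on $w$. If it does, we call $w$ *good*.

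Let $P_{t,a}=\{n_i\mid a\in w_i(t)\}$. For each subformula $\psi$ of $\varphi$ and each $S\subseteq[m]$, writing out the semantics gives a first-order formula $\psi_S$ over $(\mathbb Z,0,+,<,(P_{t,a}))$. It holds of $f\colon S\to\mathbb N$ exactly if the traces $t\in S$, advanced by $f(t)$, satisfy $\psi$. Here trace and subteam quantifiers become finite Boolean combinations, $\mathsf{id}$ becomes divisibility, and independence ensures that traces are never identified.

The formula $\psi_S$ does not depend on $w$ or $\bar n$, and it consults $P_{t,a}$ only at arguments $\ge f(t)$. Regarding $+$ as a ternary relation, let $r$ bound the quantifier ranks of all the $\psi_S$.

Let $H$ be the group of finitely supported functions $\mathbb Q\to\mathbb Q$, ordered by the sign at the largest point of the support. Fix a positive element $1\in H$. All products below are ordered lexicographically, with the **last** coordinate most significant. Since a finite sum of copies of the order $\mathbb Q$ is isomorphic to $\mathbb Q$, we have $H^\ell\cong H$ for $\ell\ge1$.

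For $w\in\Sigma^\ell$, let $V(w)$ be $H^\ell$ with a predicate $D$ for the unit vectors $\varepsilon_1<\dots<\varepsilon_\ell$ and with $P_{t,a}=\{\varepsilon_i\mid a\in w_i(t)\}$. Let $G(w)=\mathbb Z\times V(w)$, with the predicates placed on $\{0\}\times V(w)$. For a prefix $b$ of $w$, we regard $G(b)$ as a convex subgroup of $G(w)$. Products of these structures preserve $\equiv_r$, also with parameters, because Duplicator can play in each factor separately.

A *configuration* is a map $f$ from some $S\subseteq[m]$ to the non-negative elements of $G(w)$. It *lies in* a prefix $b$ if all its values are in $G(b)$. We write $w,f\models\psi$ for $G(w)\models\psi_S(f)$. In particular, $w,f\models\alpha U^a\beta$ means that $\beta$ holds at some $g\ge f$ and $\alpha$ holds at all $h$ with $f\le h<g$, where inequalities are pointwise.

**Lemma 4.** Let $0$ be the zero configuration on $[m]$. Then $w,0\models\varphi$ if and only if $w$ is good.

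*Proof.* Replacing each predicate by a disjunction of equations turns $\varphi_{[m]}(0)$ into a Presburger formula in $\bar n$. By assumption, it holds in $\mathbb Z$ for all positive increasing $\bar n$ if $w$ is good, and for none otherwise. The ordered group $G(w)$ is a $\mathbb Z$-group, so it is elementarily equivalent to $\mathbb Z$ by Presburger's theorem. Substitute the unit vectors for $\bar n$. ∎

**Lemma 5.** Let $f=(f_b,f_x,f_v)$ and $f'=(f_b,f_{x'},f_v)$ be configurations of the words $bxv$ and $bx'v$. Suppose that for some $t$ we have $f_v(t)\ne0$ and

$$(V(x^{-t}),f_x)\equiv_r(V(x'^{-t}),f_{x'}).$$

Then the same subformulas of $\varphi$ hold at $f$ and $f'$.

*Proof.* Trace $t$ has advanced beyond $x$ and $x'$. So emptying row $t$ in these factors changes no truth value at $f$ or $f'$. The resulting products are $\equiv_r$-equivalent. ∎

### 5.2 Hiding the Valid Events

For non-empty words, write $x\sqsubseteq x'$ if for every $f\in V(x)^m$ there is one $f'\in V(x')^m$ such that

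$$(V(x^{-t}),f)\equiv_{r+m}(V(x'^{-t}),f')\quad\text{for all }t\in[m].$$

This is a preorder compatible with concatenation. Corresponding entries of $f$ and $f'$ have the same sign. We apply it to shorter tuples by padding with zeros.

Let $\Gamma$ be the set of columns containing one event and nothing else. Let $c$ be the column with exactly $\mathsf{void}$ in every row. Given a word $e_0$ without events and without $c$, we call $\gamma e_0$ a *valid record* and $\gamma e_0ce_0$ a *void record*, for $\gamma\in\Gamma$. Let $\mathcal R$ be the set of all records.

**Lemma 6.** There are such a word $e_0$ and a non-empty product $e$ of void records for which $x\sqsubseteq x'$ holds for all $x,x'\in\{e\}\cup e\mathcal R^*e$.

*Proof.* See the Appendix. ∎

Put $W_\gamma=e^{m+2}\,\gamma e_0\,e$, and let $\mathcal D$ be the set of products of these words, including the empty product. In a word of $\mathcal D$, each factor $W_\gamma$ contributes exactly one valid event, namely $\gamma$.

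### 5.3 Pumping

For $u,u'\in\mathcal D$, write $u\approx_nu'$ if

$$bus,f\models\psi\iff bu's,f\models\psi$$

for all $b,s\in\mathcal D$, all configurations $f$ lying in $b$, and all subformulas $\psi$ of $\varphi$ of depth at most $n$. This is a congruence on $\mathcal D$, and $\approx_0$ relates all words.

**Lemma 7.** Let $y,z\in\mathcal D$ with $y$ non-empty. If $yz\approx_nz$, then $y^{N+1}z\approx_{n+1}y^Nz$.

*Proof.* Fix $b,s\in\mathcal D$. Since $y^jz\approx_nz$ for all $j$, we have:

> (∗) At a configuration lying in $by^j$, subformulas of depth at most $n$ have the same truth values in all words $by^Jzs$ with $J\ge j$.

It remains to consider a subformula $\psi$ of depth $n+1$ and a configuration $f$ lying in $b$, with domain $S$.

**Synchronous connectives.** Let $\psi=C(\varphi_1,\dots,\varphi_k)$. Label each $i\ge0$ of $G(by^Jzs)$ by the propositions that the traces $t\in S$ carry at $f(t)+i$, and by the truth values of the $\varphi_l$ at all restrictions of $f+i$. The clause of $C$ becomes a first-order sentence of rank at most $q$ about this labelled order.

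Divide the order into the part $O_0$ in $G(b)$, the parts $O_j$ in $G(by^j)\setminus G(by^{j-1})$ for $1\le j\le J$, and the rest $O_\infty$. By (∗), $O_j$ has the same labels as it has in the word $by^jzs$.

For $i\in O_j$ with $j\ge1$, all values of $f+i$ lie above $G(by^{j-1})$. Erasing the predicates on that prefix therefore does not affect the labels. For $j\ge2$, an isomorphism $H^{(j-1)|y|}\cong H^{|y|}$ now fixes $f$ and shows that $O_j\cong O_2$ as labelled orders. In the same way, $O_\infty$ does not depend on $J\ge1$ up to isomorphism.

The whole order is thus $O_0+O_1$, followed by $J-1$ copies of $O_2$, followed by $O_\infty$. As $N-1\ge2^q$, the clause has the same value for $J=N$ and $J=N+1$.

**Asynchronous until.** Let $\psi=\alpha U^a\beta$ and $\{J,J'\}=\{N,N+1\}$. Put $w=by^Jzs$ and $w'=by^{J'}zs$. Suppose that $g$ witnesses $\psi$ at $f$ in $w$. We find a witness in $w'$.

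If $g$ lies in $by^{J-1}$, then $g$ itself works by (∗). Otherwise write

$$w=by^2\cdot x\cdot v,\qquad w'=by^2\cdot x'\cdot v,\qquad x=y^{J-3},\quad x'=y^{J'-3},\quad v=yzs.$$

Here $x$ and $x'$ are non-empty because $N\ge4$. Accordingly $g=(g_0,g_x,g_v)$ with $g_v\ne0$. Use $x\sqsubseteq x'$ to choose $g_{x'}$, and put $g'=(g_0,g_{x'},g_v)$. Since signs are preserved, $g'\ge f$ and:

> (∗∗) For every prefix $o$ of $by^2$ and every $t\in S$, we have $g(t)\in G(o)$ if and only if $g'(t)\in G(o)$, and in that case $g(t)=g'(t)$.

By Lemma 5, $\beta$ holds at $g'$. Let $f\le h'<g'$. It suffices to find $h$ with $f\le h<g$ such that $\alpha$ has the same value at $h$ in $w$ as at $h'$ in $w'$.

*Case 1: $h'$ lies in $by^2$.* Take $h=h'$ and use (∗) and (∗∗).

*Case 2: $h'=(h_0,h_{x'},h_v)$ with $h_v(t)\ne0$ for some $t$.* The choice of $g_{x'}$ leaves $m$ spare rounds in the game for this $t$. Hence there is $h_x$ with

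$$(V(x^{-t}),g_x,h_x)\equiv_r(V(x'^{-t}),g_{x'},h_{x'}).$$

Take $h=(h_0,h_x,h_v)$. All comparisons with $f$ and $g$ are preserved, and Lemma 5 applies.

*Case 3: $h'$ lies in $by^l$ but not in $by^{l-1}$, where $3\le l\le J'-1$.* We compress $h'$ into $by^2$. The word $y$ begins with $e^{m+2}$, and $g$ has at most $m$ values. So there is an $i$ with $0\le i\le m$ such that no value of $g$ is in $G(be^{i+1})\setminus G(be^i)$. Write $y=e^{i+1}y_1$ and factorise

$$by^l=(be^i)\cdot(ey_1)\cdot y^{l-2}\cdot y,\qquad by^2=(be^i)\cdot e\cdot y_1\cdot y.$$

Let $h'=(h^0,h^1,h^2,h^3)$ along the first factorisation. Lemma 6 gives $ey_1\sqsubseteq e$ and $y^{l-2}\sqsubseteq y_1$. Transfer $h^1,h^2$ accordingly to $\hat h^1,\hat h^2$, and put $h=(h^0,\hat h^1,\hat h^2,h^3)$.

As $h^3\ne0$, Lemma 5 shows that $\alpha$ has the same value at $h'$ in $by^lzs$ as at $h$ in $by^2zs$. By (∗), these are also its values in $w'$ and $w$. Signs are preserved, so $h\ge f$.

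To check $h(t)<g(t)$, let $k$ be the largest index with $h^k(t)\ne0$, or $0$ if there is none. We use $h'(t)<g'(t)$ and (∗∗).

- If $k=0$, then $h(t)=h'(t)<g(t)$.
- If $k=1$, then $g(t)\notin G(be^i)$. By the choice of $i$, also $g(t)\notin G(be^{i+1})$, whereas $h(t)\in G(be^{i+1})$.
- If $k=2$, then $g(t)\notin G(by)$, whereas $h(t)\in G(by)$.
- If $k=3$, then $g(t)\notin G(by^2)$, whereas $h(t)\in G(by^2)$.

These subgroups are convex and $g(t)\ge0$, so $h(t)<g(t)$ in every case. ∎

*Proof of Theorem 3.* By induction on $j$, Lemma 7 gives

$$y^{jN+1}\approx_jy^{jN}\tag{1}$$

for every non-empty $y\in\mathcal D$. Let $I_t$ and $R_t$ be the words $W_\gamma$ for an increment and a reset on trace $t$. Define $u_0=I_1^KR_1$ and $u'_0=R_1$, and for $j<d$,

$$
\begin{aligned}
u_{j+1}&=(I_{j+2}u_j)^{N+1}\,(I_{j+2}u'_j)^{jN}\,R_{j+2},\\
u'_{j+1}&=(I_{j+2}u_j)^{N}\,(I_{j+2}u'_j)^{jN}\,R_{j+2}.
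\end{aligned}
$$

We claim that $u_j\approx_ju'_j$. This is trivial for $j=0$. Given it for $j$, put $y=I_{j+2}u_j$, $y'=I_{j+2}u'_j$ and $z=(y')^{jN}$. Then $yz\approx_jy'z\approx_jz$ by (1), and Lemma 7 gives the claim for $j+1$. Taking empty contexts, $\varphi$ has the same value at the zero configuration of $u_d$ and of $u'_d$.

Now give each trace a counter driven by its valid events. Both $u_j$ and $u'_j$ affect only the counters $1,\dots,j+1$ and leave them at zero. Starting from zero, these counters are simultaneously at least $K$ at some point of $u_j$, but at no point of $u'_j$. This is clear for $j=0$. In $u_{j+1}$, counter $j+2$ equals $K=N+1$ during the last copy of $u_j$. In $u'_{j+1}$, it can reach $K$ only after all copies of $u_j$ have ended.

Since $m=d+1$, the word $u_d$ is good and $u'_d$ is not. This contradicts Lemma 4. ∎

In [13] the left argument of $U^a$ is evaluated only on the traces that move. The proof also covers this variant, because $g$ and $g'$ move the same traces.

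## 6 Conclusion and Future Work

We have shown that the synchronous and asynchronous logics of [11] are incomparable, that nesting them is strictly stronger than taking their Boolean combinations, and that the nested logic still misses a first-order hyperproperty. The last two separations are witnessed by sentences of $\mathrm{FO}^3[\le,E]$. Thus the translations into team logic cannot be reversed even on sentences without dependence atoms or Boolean negation. We leave the following questions open.

- Is countability of the team definable in $\mathrm{TeamLTL}^s(\sim)$ or in $\mathrm{TeamLTL}^{sa}(\sim)$?
- Does $\mathrm{TeamLTL}^{sa}(\sim)$ contain HyperLTL? Our property $\sigma_K$ refers to all traces at once.
- Does Theorem 3 extend to the lax operators of [13]? They can advance a trace while keeping a copy of it in place, so Lemma 5 does not apply.

## Appendix

We use the *natural–active collapse* of Benedikt and Libkin [2]. Over an o-minimal structure with quantifier elimination, every first-order formula with additional predicates is equivalent to one whose quantifiers range only over the elements occurring in those predicates. The equivalence holds for all finite, not all empty, interpretations of the predicates and all values of the free variables.

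This applies to the divisible ordered group $H$. It therefore applies uniformly to all $V(x)$ with $x\in\Sigma^+$, where the restricted quantifiers range over $D$. We identify the positions of $x$ with the elements of $D$.

**Lemma 8.** There are $\nu,\rho$ such that every $x\in\Sigma^+$ and $f\in V(x)^m$ admit a $\nu$-tuple $\bar\imath$ of positions with the following property. If $(x^{-t},\bar\imath)\equiv_\rho(x'^{-t},\bar\imath')$ for all $t$, then there is one $f'\in V(x')^m$ with $(V(x^{-t}),f)\equiv_{r+m}(V(x'^{-t}),f')$ for all $t$.

*Proof.* Up to equivalence there are finitely many formulas $\theta(\bar X)$ of rank at most $r+m$ in $m$ free variables. Apply the collapse to each. We may assume that every atom is either a predicate applied to a bound variable or an inequality $\lambda(\bar X)\le\mu(\bar Y)$. Here $\lambda,\mu$ are integer linear forms and the variables $\bar Y$ range over $D$. Only finitely many inequalities occur.

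Given $f$, let $\kappa$ be the set of these inequalities that have a solution $\bar Y$ in $D$ when $\bar X=f$. For each of them choose a solution $\bar a$ minimising $\mu$. Then, for all $\bar Y$ in $D$,

$$\lambda(f)\le\mu(\bar Y)\iff\mu(\bar a)\le\mu(\bar Y).\tag{2}$$

Let $\bar\imath$ list the chosen solutions, padded to a fixed length $\nu$. Let $\eta_\kappa(f,\bar\imath)$ state all the equivalences (2), together with the unsolvability of the inequalities outside $\kappa$. Its only predicate is $D$.

The truth of a linear inequality among unit vectors depends only on their relative order. Hence, whenever $\eta_\kappa(f,\bar\imath)$ holds, substituting (2) turns each $\theta(f)$ into a first-order formula $\theta_\kappa(\bar\imath)$ about the word. By another application of the collapse, $\exists\bar X\,\eta_\kappa(\bar X,\bar\imath)$ is equivalent to a first-order formula about the order of positions alone. Let $\rho$ bound the ranks of these finitely many formulas, over all $\kappa$.

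The hypothesis now gives an $f'$ with $\eta_\kappa(f',\bar\imath')$, chosen independently of $t$. For each $t$, the marked words $(x^{-t},\bar\imath)$ and $(x'^{-t},\bar\imath')$ agree on all $\theta_\kappa$. So $f$ and $f'$ satisfy the same formulas $\theta$ in the corresponding structures. ∎

*Proof of Lemma 6.* Write $\equiv$ for $\equiv_{\rho+\nu}$ on words. We first make three observations.

(a) *If $x\equiv x'$, then $x\sqsubseteq x'$.* Transfer the tuple $\bar\imath$ in $\nu$ rounds and apply Lemma 8.

(b) *If $u\equiv uu$ and $(uzu)^{-t}\equiv u^{-t}$ for all $t$, then $u\sqsubseteq uzu$.* This is the familiar insertion argument for $\Sigma_2$-formulas (cf. [18]). By (a), $u\sqsubseteq u^{\nu+1}$. For any $f$ on $u^{\nu+1}$, the tuple $\bar\imath$ misses some copy of $u$. Replace that copy by $uzu$. Lemma 8 transfers $f$ to the resulting word. That word is $\equiv$-equivalent to $uzu$, so (a) completes the transfer.

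(c) *For every finite non-empty set $\Delta$ of non-empty words there is $u\in\Delta^+$ with $uzu\equiv u$ for all $z\in\Delta^*$.* Choose $u$ in the minimal ideal of the finite aperiodic semigroup $\Delta^+/{\equiv}$. This ideal is a rectangular band, which gives the identity.

Apply (c) to the set of event-free columns other than $c$, obtaining $e_0$. Each $c^{-t}$ belongs to this set, so

$$(e_0ce_0)^{-t}=(e_0c^{-t}e_0)^{-t}\equiv e_0^{-t}.$$

By (b), $e_0\sqsubseteq e_0ce_0$. For non-empty $z\in\mathcal R^*$, let $z^\circ$ result from replacing each valid record by the corresponding void one. Then $z\sqsubseteq z^\circ$, and $z^{-t}\equiv(z^\circ)^{-t}$ for all $t$. For empty $z$, let $z^\circ$ be empty.

Now apply (c) to the set of void records, obtaining $e$. For every $z\in\mathcal R^*$ we have $eze\sqsubseteq ez^\circ e\equiv e$, so $eze\sqsubseteq e$ by (a). Also $(eze)^{-t}\equiv(ez^\circ e)^{-t}\equiv e^{-t}$ for all $t$, so $e\sqsubseteq eze$ by (b). The lemma follows by transitivity. ∎
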